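# The Exact Price of Label Noise for the Multi-Label F-Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label classifiers are often scored by the $F$-measure, and often trained on annotations that contain errors. For clean data with $s$ tags, Zhang, Ramaswamy and Agarwal (2020) reduced $F$-measure learning to $s^2+1$ binary estimation problems. We determine what can be achieved when each tag is flipped independently at a known constant rate. The minimax $F_1$-regret converges to exactly $1/4$ for all sample sizes between $\omega(\ln s)$ and $\exp(o(s^{1/3}))$, whatever the noise level. A convex surrogate attains this value to any fixed precision in polynomial time, with a regret transfer bound whose constant does not depend on $s$. Up to the same precision, its accuracy is at least the square of the Bayes accuracy.

The proof rests on a structure theorem. As far as overlap-based measures can tell, every label distribution consists of a *core* that is easy to learn, together with extra tags that noise can hide. For each such measure, the limiting regret is therefore the value of a game in which neither noise nor sample size appears. This value is $1/4$ for the Jaccard index and for $F_\beta$ with $\beta\ge1/5$. It tends to $\sqrt2-1$ as $\beta\to0$.

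## 1. Introduction

In multi-label classification (MLC), each instance carries a set of tags, and the $F_\beta$-measure scores a predicted set by its overlap with the true one. Learning for this measure is well understood when the training labels are correct. Zhang et al. (2020) factored its $2^s\times2^s$ loss matrix through $s^2+1$ statistics, built convex calibrated surrogates from the factorization, and bounded the $F_\beta$-regret by the surrogate regret.

Real annotations omit some tags and add others. If the errors occur independently at known rates, they can be inverted in expectation, and a calibrated surrogate can be corrected so that it stays consistent. Consistency, however, concerns the limit of infinite data with $s$ fixed. Inverting the noise on all $s$ tags can inflate variances exponentially, so this limit says little about the sample sizes one can collect.

In this paper, we find the best regret attainable at such sample sizes. For $F_1$, with a constant flip rate and a fixed finite instance space, the answer as $s\to\infty$ is as follows.

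| Sample size $m$ | Limiting minimax regret |
|---|---|
| $m=o(\ln s)$ | $1$ |
| $m=\omega(\ln s)$ and $\ln m=o(s^{1/3})$ | $1/4$ |
| $\ln m=\omega(s^{1/3})$ | $0$ |

The first row is elementary, and the last follows from known results on population recovery. Our contribution is the middle row, which covers every polynomial sample size, and its extension to a general class of measures. We assume nothing about the dependence among tags.

The main step is to identify what the noise conceals. From label moments of bounded order, we construct a mixture of boundedly many product distributions. Every prediction scores almost the same against the true labeling as against a draw from this mixture, *padded* with some number of tags that nobody predicts. Conversely, noise can conceal any rule for choosing the amount of padding. Learning is thus equivalent to a game against an adversary who controls the padding, and we solve this game for the standard measures.

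**Organization.** Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 gives the surrogate and the structure theorem, and Section 5 derives the regret transfer bound. Section 6 proves the matching lower bound. Section 7 evaluates the game. Section 8 treats the other two rows of the table.

## 2. Related Work

**Consistent algorithms for the $F_\beta$-measure.** Dembczyński et al. (2011; 2013) showed that $s^2+1$ statistics determine a Bayes optimal prediction, and gave a consistent plug-in method. Nowak-Vila et al. (2019) and Zhang et al. (2020) gave calibrated surrogates of this dimension. Waegeman et al. (2014) showed that several methods based on label marginals have large worst-case regret. Zhang (2026a;b) proved that exact convex calibration needs dimension $\Theta(s^2)$ for $F_1$ and $\Theta(2^s)$ for the Jaccard index. These results concern clean labels.

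**Learning from noisy labels.** Our regression targets use the unbiased correction of Natarajan et al. (2013). Xie and Huang (2023) developed such corrections for the multi-label Hamming and ranking losses. Zhang and Agarwal (2024) treated non-decomposable multiclass measures, which are computed from a population confusion matrix rather than per instance. We recall that the same authors have also proposed noise-corrected versions of the multi-label plug-in and output-coding algorithms. This line of work establishes consistency. We know of no earlier result that identifies the instance-averaged $F_\beta$-regret attainable from polynomially many noisy examples.

**Population recovery.** De et al. (2017) and Polyanskiy et al. (2017) showed that estimating the probability of one string under bit flips takes $\exp(\Theta(s^{1/3}))$ samples at constant accuracy. The exponent $1/3$ is theirs. Our lower bound adapts the moment-matching method used in that literature, together with the polynomial estimate of Ehlich and Zeller (1964).

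**Pinning and sampling.** Conditioning on a few random coordinates makes most pairs of coordinates nearly uncorrelated (Montanari, 2008; Barak et al., 2011). We use this argument, but alone it leaves errors proportional to $s$, whereas $F_\beta$ requires errors that are small relative to the sets being compared. A peeling step removes this dependence on scale. Predicting with a random draw goes back to Cover and Hart (1967), and Gneiting (2012) analyzed it for kernel losses.

## 3. Preliminaries and Background

### 3.1 Problem Setup

**Noisy MLC.** Let $D$ be a distribution on pairs $(x,Y)$, where $x\in\mathcal X$ and $Y\subseteq[s]$, and write $y_j=\mathbf 1(j\in Y)$. The learner receives $m$ IID pairs $(x,Z)$. Given $(x,Y)$, the bits $z_j$ of $Z$ are independent. An inactive tag $j$ is switched on with probability $\rho_j^+$, and an active one is switched off with probability $\rho_j^-$. The rates are known and satisfy
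$$\rho_j^+\ge\rho>0,\qquad \rho_j^++\rho_j^-\le1-\gamma<1 .$$
Our upper bounds use only $\gamma$, and our lower bounds use only $\rho$.

**Performance measures.** We score a prediction $S$ by $G(Y,S)=G(|Y\cap S|,|Y|,|S|)$.

**Definition 1 (Overlap measure).** *A function $G(i,k,l)\in[0,1]$, defined on integers $0\le i\le\min(k,l)$, is an overlap measure with constant $L\ge1$ if it is nonincreasing in $k$ and in $l$, if $G(k,k,k)=1$, and if whenever $k+l>0$,*
$$G(0,k,l)=0,\qquad |G(i,k,l)-G(i',k',l)|\le L\,\frac{|i-i'|+|k-k'|}{k+l}. \tag{1}$$

In particular,
$$G(i,k,l)\le \frac{Li}{k+l}\qquad(k+l>0). \tag{2}$$
Write $b=\beta^2$ throughout. With $0/0=1$, the main examples are
$$F_\beta(i,k,l)=\frac{(1+b)i}{bk+l},\qquad J(i,k,l)=\frac{i}{k+l-i}=\frac{F_1}{2-F_1}.$$
For $F_\beta$ one can take $L=(1+b)/\min(1,b)$, and for the Jaccard index $J$ one can take $L=4$.

**Learning goal.** A classifier $h$ is evaluated on clean labels:
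$$\mathrm{acc}^G_D[h]=\mathbf E\,G(Y,h(x)),\qquad \mathrm{acc}^{G,*}_D=\sup_h\mathrm{acc}^G_D[h],\qquad \mathrm{regret}^G_D[h]=\mathrm{acc}^{G,*}_D-\mathrm{acc}^G_D[h].$$
The minimax regret is
$$\mathcal R_G(m)=\inf_{\text{learners}}\ \sup_D\ \mathbf E\,\mathrm{regret}^G_D[h].$$
Learners may be randomized, and the expectation covers both the sample and the learner's random choices.

### 3.2 The Padding Game

Let $\nu$ be a distribution on subsets $B$ of a finite ground set. We call $B$ the *core*. A *padding rule* $d$ assigns an integer $d(B)\ge0$ to each core. If the true labeling consists of $B$ and $d(B)$ tags from outside the ground set, a subset $S$ of the ground set earns
$$U_\nu(d,S)=\mathbf E_{B\sim\nu}\,G\big(|B\cap S|,\ |B|+d(B),\ |S|\big).$$

**Definition 2 (Padding game).** *A learner who knows $\nu$ chooses the law of a random subset $W$ of the ground set. An adversary then chooses $d$ and a competing prediction $S$. Set*
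$$\mathrm{val}_G(\nu)=\min_{\text{law of }W}\ \sup_{d,S}\ \big[U_\nu(d,S)-\mathbf E_W U_\nu(d,W)\big],\qquad V(G)=\sup_\nu\mathrm{val}_G(\nu),$$
*where the last supremum is over all finite ground sets and all $\nu$.*

A randomized padding rule is a mixture of deterministic ones, so allowing such rules does not change the value.

**Theorem 3 (Main result).**

*(a) Fix an overlap measure $G$ and $\gamma>0$. Along any sequence of problems with finite $\mathcal X$ such that*
$$\frac{m}{|\mathcal X|\ln(2s)}\to\infty\qquad\text{and}\qquad\frac{\ln m}{(\rho s)^{1/3}}\to0,$$
*we have $\mathcal R_G(m)\to V(G)$.*

*(b) $V(J)=1/4$, and $V(F_\beta)=1/4$ for every $\beta\ge1/5$.*

*(c) For every $\beta>0$, we have $1/4\le V(F_\beta)\le\sqrt2-1$. Moreover, $V(F_\beta)\to\sqrt2-1$ as $\beta\to0$.*

Finiteness of $\mathcal X$ serves only to fix a sample size. The two bounds behind part (a), Theorems 6 and 8, hold for every instance space.

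## 4. Convex Surrogates for Noisy Labelings

**The surrogate.** For $I\subseteq[s]$, define
$$\tilde y_I=\prod_{j\in I}\frac{z_j-\rho_j^+}{1-\rho_j^+-\rho_j^-},\qquad \mu_I(x)=\mathbf P(I\subseteq Y\mid x).$$
Then $|\tilde y_I|\le\gamma^{-|I|}$, and independence of the flips gives $\mathbf E[\tilde y_I\mid x]=\mu_I(x)$. For an order $r$ that will not depend on $s$, we use the convex loss
$$\psi(Z,\mathbf u)=\sum_{1\le|I|\le r}(u_I-\tilde y_I)^2 .$$
The excess $\psi$-risk of a scoring function $\mathbf f$ on noisy data is
$$\mathrm{regret}^\psi_D[\mathbf f]=\mathbf E_x\|\mathbf f(x)-\boldsymbol\mu(x)\|_2^2. \tag{3}$$

**From scores to a core distribution.** For the rest of this section, fix $x$ and drop it from the notation. If an event $\mathcal E$ depends on at most $r$ tags, its indicator is a multilinear polynomial in $\mathbf y$ whose coefficients have absolute sum at most $3^r$. Replacing each nonconstant monomial by the corresponding $u_I$ gives an estimate $\hat{\mathbf P}(\mathcal E)$ with
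$$|\hat{\mathbf P}(\mathcal E)-\mathbf P(\mathcal E)|\le\eta:=3^r\|\mathbf u-\boldsymbol\mu\|_\infty. \tag{4}$$

Algorithm 1 uses these estimates to partition the labelings into *cells*. Each stage finds the tags that are still frequent, and peels off the labelings that contain one of them, chosen at random. A labeling is unlikely to be peeled off unless it contains a noticeable fraction of the frequent tags. The number of frequent tags is therefore the right scale at which to apply pinning.

Write $\mathrm{Prod}(\mathbf q)$ for the law of a set that contains each $j$ independently with probability $q_j$.

> **Algorithm 1: Core extraction**
>
> **Input:** a score vector $\mathbf u$.
>
> **Parameters:** $\delta$ with $1/\delta$ an integer; $R=2/\delta$, $T=\delta^{-12}$, $r=R+T$.
>
> 1. Let $\mathcal E_0$ be the set of all labelings. For $t=1,\dots,R$:
>    - Set $H_t=\{j:\hat{\mathbf P}(\mathcal E_{t-1},\,y_j=1)\ge\delta\}$. If $H_t=\emptyset$, leave the loop.
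>    - Draw a *pivot* $j_t$ uniformly from $H_t$, and set $\mathcal E_t=\mathcal E_{t-1}\cap\{y_{j_t}=0\}$.
>    - Draw a number uniformly from $\{0,\dots,T-1\}$, and draw that many independent uniform *probes* from $H_t$.
>    - Split $\mathcal E_{t-1}\setminus\mathcal E_t$ into cells according to the values of the probed tags. Give each such cell $v$ the support $H_v=H_t$.
> 2. The remaining labelings form a cell $v_0$ with $H_{v_0}=\emptyset$.
> 3. For $j\in H_v$, let $\hat q_{vj}$ minimize $|q\,\hat{\mathbf P}(v)-\hat{\mathbf P}(v,\,y_j=1)|$ over $q\in\{0,1/T,\dots,1\}$. For $j\notin H_v$, set $\hat q_{vj}=0$.
> 4. Let $\hat\pi$ be a probability vector closest in $\ell_1$ to $(\hat{\mathbf P}(v))_v$.
>
> **Output:** $\nu=\sum_v\hat\pi_v\,\mathrm{Prod}(\hat{\mathbf q}_v)$.

There are at most $M=R\,2^T$ cells, and every event used depends on at most $r$ tags.

**Theorem 4 (Core and padding).** *Let $G$ be an overlap measure with constant $L$, and let $C_\delta=4M3^r/\delta^3$. For every $s$, every law of $Y$ and every $\mathbf u$, the output $\nu$ of Algorithm 1 admits a randomized padding rule $d$ such that*
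$$\Delta:=\max_{S\subseteq[s]}\big|\mathbf E\,G(Y,S)-U_\nu(d,S)\big|$$
*satisfies*
$$\mathbf E_{\rm alg}\,\Delta\le13L\delta+C_\delta\|\mathbf u-\boldsymbol\mu\|_\infty .$$
*Here $\mathbf E_{\rm alg}$ averages over the random choices of the algorithm.*

*Proof.* If $\eta>\delta^3/(4M)$, the right side exceeds $1$ and there is nothing to prove. So assume $\eta\le\delta^3/(4M)$, which in particular gives $\eta\le\delta/2$. Let $v$ be the cell containing $Y$, and put
$$\pi_v=\mathbf P(v),\qquad h_v=|H_v|,\qquad Y^\circ=Y\cap H_v .$$

*Step 1: each tag is rarely discarded.* We claim that on every run of the algorithm,
$$\mathbf P(j\in Y\setminus Y^\circ)\le2\delta\qquad\text{for all }j. \tag{5}$$
Suppose $j\notin H_t$ for some computed $H_t$, possibly the empty one, and take the first such $t$. All earlier cells have $j$ in their support. So $j$ can be discarded only on $\mathcal E_{t-1}\cap\{y_j=1\}$, which has probability at most $\delta+\eta$.

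If there is no such $t$, then all $R$ stages were completed, and $j$ can be discarded only on $\mathcal E_R$. Each stage removes probability at least $\delta-\eta\ge\delta/2$, so $\mathbf P(\mathcal E_R)=0$. This proves (5).

*Step 2: labelings are rarely thin.* Call $Y$ *thin* if $v\ne v_0$ and $|Y^\circ|<\delta^2h_v$. Given the earlier stages, a fixed $Y\in\mathcal E_{t-1}$ is peeled off at stage $t$ with probability $|Y\cap H_t|/|H_t|$. Summing over stages gives
$$\mathbf E_{\rm alg}\,\mathbf P(Y\text{ is thin})\le R\delta^2=2\delta. \tag{6}$$

*Step 3: correlations within cells are small.* In this step, sums run over cells $v\ne v_0$ with $\pi_v>0$. Let $\mathbf q_v$ and $\Sigma_v$ be the conditional mean and covariance of $(y_j)_{j\in H_v}$ given $v$.

Fix all the pivots, which do not depend on the probes, and condition $Y$ on $\mathcal E_{t-1}\setminus\mathcal E_t$. Revealing a bit $y_a$ lowers the expected conditional variance of $y_j$ by at least $\mathrm{Cov}(y_j,y_a)^2$. Hence, if $\Sigma$ is the current conditional covariance, one more uniform probe lowers $\operatorname{tr}\Sigma/|H_t|$ by at least $\|\Sigma\|_F^2/|H_t|^2$ in expectation. The normalized trace lies in $[0,1]$. After a uniformly random number of probes in $\{0,\dots,T-1\}$, we therefore have $\mathbf E\|\Sigma\|_F^2/|H_t|^2\le1/T$.

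Averaging over stages and applying Jensen's inequality gives
$$\mathbf E_{\rm alg}\sum_v\pi_v\big(\|\Sigma_v\|_F/h_v\big)^{1/2}\le T^{-1/4}=\delta^3 .$$
Next, comparing $\hat q_{vj}$ with the grid point nearest to $q_{vj}$ and using (4) gives $\pi_v|\hat q_{vj}-q_{vj}|\le\pi_v/T+4\eta$. The quantities
$$e_v=2\big(\|\Sigma_v\|_F/h_v\big)^{1/2}+\max_{j\in H_v}|\hat q_{vj}-q_{vj}|$$
thus satisfy
$$\mathbf E_{\rm alg}\sum_v\pi_ve_v\le2\delta^3+1/T+4M\eta\le4\delta^3. \tag{7}$$

*Step 4: comparison with a product distribution.* Given $v$, draw $B\sim\mathrm{Prod}(\hat{\mathbf q}_v)$ independently of $Y$. We claim that for $v\ne v_0$ and every $S$,
$$\mathbf E\Big[\,\big||Y^\circ\cap S|-|B\cap S|\big|\ \Big|\ v\Big]\le h_ve_v. \tag{8}$$
Couple $B$ with a set $B'\subseteq H_v$ of law $\mathrm{Prod}(\mathbf q_v)$ so that $\mathbf E|B\triangle B'|=\sum_{j\in H_v}|\hat q_{vj}-q_{vj}|$. Given $v$, the counts $|Y^\circ\cap S|$ and $|B'\cap S|$ have the same mean. The first has variance at most $h_v\|\Sigma_v\|_F$. The second has variance at most $\operatorname{tr}\Sigma_v\le h_v\|\Sigma_v\|_F$. The triangle inequality now gives (8).

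*Step 5: the padding rule.* Pad $B$ to total size $\max(|B|,|Y|)$. We compare the triples
$$\big(|Y\cap S|,\ |Y|,\ |S|\big)\qquad\text{and}\qquad\big(|B\cap S|,\ \max(|B|,|Y|),\ |S|\big).$$
Their $\ell_1$ distance is at most
$$|(Y\setminus Y^\circ)\cap S|+\big||Y^\circ\cap S|-|B\cap S|\big|+\big||Y^\circ|-|B|\big|. \tag{9}$$
If $Y=S=\emptyset$, then $v=v_0$ and $B=\emptyset$, so the triples agree. Otherwise (1) applies.

By (5), the first term of (9) contributes at most $2L\delta$ to the expected difference in scores. The other two terms vanish on $v_0$. On any other cell, a labeling that is not thin has $|Y|\ge\delta^2h_v$. Applying (8) to $S$ and to $[s]$, we find that the expected scores differ by at most
$$2L\delta+\mathbf P(Y\text{ is thin})+2L\delta^{-2}\sum_v\pi_ve_v .$$
This bound does not depend on $S$. By (6) and (7), its expectation is at most $12L\delta$.

Finally, replace the weights $\pi$ by $\hat\pi$. Since $\|\hat\pi-\pi\|_1\le2M\eta$, this changes each expected score by at most $M\eta\le\delta$. The resulting experiment draws $v\sim\hat\pi$ and $B\sim\mathrm{Prod}(\hat{\mathbf q}_v)$, and pads $B$ to size $\max(|B|,n_v)$. Here $n_v$ is an independent draw from the law of $|Y|$ given $v$, and is $0$ if $\pi_v=0$. This defines a randomized padding rule for $\nu$ with the stated error. ∎

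## 5. Regret Transfer Bound

The padding rule in Theorem 4 is unknown to the learner, but $\nu$ is known. This suggests two randomized mappings from scores to predictions. Both begin by running Algorithm 1.

- $\mathrm{decode}(\mathbf u)$ draws from a minimax strategy in the padding game for $\nu$. The Supplementary Material gives a polynomial-time implementation for fixed $\delta$.
- $\mathrm{sample}(\mathbf u)$ draws from $\nu$ itself. For fixed $\delta$, it takes $O(s)$ time.

The second mapping suffices for $F_1$ and $J$.

**Proposition 5.** *Let $G\in\{F_1,J\}$. For every $\nu$, every randomized padding rule $d$ and every $S$,*
$$\mathbf E_{W\sim\nu}U_\nu(d,W)\ge U_\nu(d,S)^2 .$$

*Proof.* Consider the kernel $G(|B\cap B'|,k,k')$ on pairs $(B,k)$ with $k\ge|B|$. For $F_1$, it equals
$$\mathbf 1(k=0)\,\mathbf 1(k'=0)+2\sum_j\int_0^\infty\mathbf 1(j\in B)e^{-tk}\cdot\mathbf 1(j\in B')e^{-tk'}\,dt,$$
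so it is positive semidefinite. By the Schur product theorem, so is $J=\sum_{n\ge1}(F_1/2)^n$.

Let $(B,k)$ and $(B',k')$ be independent cores with their padded sizes. The kernel has value $1$ on the diagonal at $(S,|S|)$. Cauchy–Schwarz, followed by monotonicity in the last argument, gives
$$U_\nu(d,S)^2\le\mathbf E\,G(|B\cap B'|,k,k')\le\mathbf E\,G(|B\cap B'|,k,|B'|).$$
The right side is $\mathbf E_{W\sim\nu}U_\nu(d,W)$. ∎

**Theorem 6.** *Let $G$ be an overlap measure with constant $L$, and let $\epsilon\in(0,1)$. Take $1/\delta=\lceil39L/\epsilon\rceil$ and $C=3C_\delta$. For all $s$, $\mathcal X$, $D$ and $\mathbf f$,*
$$\mathbf E\,\mathrm{regret}^G_D[\mathrm{decode}\circ\mathbf f]\le V(G)+\epsilon+C\cdot\mathrm{err}[\mathbf f],$$
*where*
$$\mathrm{err}[\mathbf f]:=\mathbf E_x\|\mathbf f(x)-\boldsymbol\mu(x)\|_\infty\le\sqrt{\mathrm{regret}^\psi_D[\mathbf f]} .$$
*If $G\in\{F_1,J\}$, then also*
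$$\mathbf E\,\mathrm{acc}^G_D[\mathrm{sample}\circ\mathbf f]\ge\big(\mathrm{acc}^{G,*}_D\big)^2-\epsilon-C\cdot\mathrm{err}[\mathbf f].$$

*Proof.* Fix $x$, and let $\nu$, $d$ and $\Delta$ be as in Theorem 4. Let $a(x)=\max_S\mathbf E[G(Y,S)\mid x]$, so that $\max_SU_\nu(d,S)\ge a(x)-\Delta$.

A minimax strategy earns at least $a(x)-\Delta-V(G)$ against $d$. Its true conditional score is therefore at least $a(x)-V(G)-2\Delta$.

By Proposition 5, a draw from $\nu$ earns at least $a(x)^2-2\Delta$ against $d$. Its true conditional score is therefore at least $a(x)^2-3\Delta$.

Now take expectations, apply Theorem 4, and use $\mathbf E\,a(x)^2\ge(\mathbf E\,a(x))^2$. The bound on $\mathrm{err}[\mathbf f]$ follows from (3). ∎

**Remark.** For fixed $\epsilon$, minimizing $\psi$ amounts to polynomially many least-squares problems with bounded targets. Whenever these can be solved to inverse-polynomial error with polynomial time and data, regret $V(G)+2\epsilon$ is attainable with polynomial time and data. The random seed of the mapping can be drawn once, so the classifier returned is deterministic.

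## 6. Matching Lower Bound

We now show that noise can hide any padding rule. The first step is to disguise each amount of padding by a small perturbation.

**Lemma 7.** *Let $A,r\ge1$ be integers, let $\delta\in(0,1)$, and put $K=\lceil4A^2r^2/\delta\rceil$. There are distributions $P_0,\dots,P_A$ on $\{0,\dots,K\}$ that share their first $r$ moments and satisfy $P_a(\{a\})\ge1-\delta$.*

*Proof.* Let $Q$ be a polynomial of degree at most $r$ with $|Q|\le1$ on $\{0,\dots,K\}$, and let $\|Q\|$ be its maximum modulus on $[0,K]$. Markov's polynomial inequality gives $|Q'|\le2r^2\|Q\|/K$ on this interval. Rounding to the nearest integer gives $\|Q\|\le1+r^2\|Q\|/K$, so $\|Q\|\le2$. Hence
$$|Q(a)-Q(0)|\le4Ar^2/K\le\delta/A\qquad(1\le a\le A).$$

By Hahn–Banach, there is a signed measure $\sigma_a$ on $\{0,\dots,K\}$ with $\|\sigma_a\|_1\le\delta/A$ such that $\int Q\,d\sigma_a=Q(a)-Q(0)$ for every $Q$ of degree at most $r$. Put $\sigma_0=0$ and $\omega=\sum_a|\sigma_a|$, so that $\|\omega\|_1\le\delta$. With $\mathbf 1_a$ the unit mass at $a$, define
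$$P_a=\frac{\mathbf 1_a-\sigma_a+\omega}{1+\|\omega\|_1}.$$
Since $\omega-\sigma_a\ge0$, this measure is nonnegative and has mass at least $1-\delta$ at $a$. Its moments of orders $0,\dots,r$ equal those of the probability measure $P_0$. ∎

**Theorem 8.** *For every overlap measure $G$ and $\epsilon\in(0,1)$, there is a constant $C$ with the following property. Let $r\ge1$ be an integer, and suppose*
$$1\le m\le\Big(\frac{\rho s}{Cr^3}\Big)^{r/2}.$$
*Then every learner has expected regret at least $V(G)-\epsilon$ on some $D$ that is supported on a single instance and has $|Y|\le Cr^2$ almost surely.*

*Proof.* *Reduction to one channel.* We may assume that the noise only switches tags on, each with probability $\rho$. The actual channel can be simulated from this one. Keep an observed $1$ with probability $1-\rho_j^-$, and change an observed $0$ to $1$ with probability
$$\frac{\rho_j^+-\rho(1-\rho_j^-)}{1-\rho}\in[0,1].$$

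*The hard distributions.* Put $\delta=\epsilon/8$. Choose $\nu$ on a ground set $[n]$ with $\mathrm{val}_G(\nu)\ge V(G)-\delta$, and let $A=\lceil Ln/\delta\rceil$. By (2), truncating a padding rule at $A$ changes each payoff by at most $\delta$. Thus, for every random $W\subseteq[n]$, there are $S$ and $d\le A$ with
$$U_\nu(d,S)-\mathbf E\,U_\nu(d,W)\ge V(G)-4\delta. \tag{10}$$

Take $K$ and $P_a$ from Lemma 7, and put $N=s-n$ and $\lambda=eK^2/(\rho Nr)$. The hypothesis implies $\rho s\ge Cr^3$. If $C$ is large enough in terms of $n,A,L,\delta$, then
$$n+K\le Cr^2,\qquad LK/N\le\delta,\qquad\lambda\le\delta^2\,\frac{Cr^3}{\rho s}\le\frac12 .$$
In particular, $m\lambda^{r/2}\le\delta$.

For each rule $d\le A$, define a law $p_d$ for $Y=B\cup\Lambda$ as follows. Draw $B\sim\nu$, draw $k\sim P_{d(B)}$, and let $\Lambda$ be a uniformly random $k$-subset of the other $N$ tags. Write $p_0$ for the case $d\equiv0$.

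*Indistinguishability.* On these $N$ tags, take independent $\mathrm{Bernoulli}(\rho)$ bits as the reference measure, and put $\xi_j=z_j/\rho-1$. Under this measure, the $\xi_j$ are independent with mean $0$ and variance at most $1/\rho$. The noisy version of a fixed $\Lambda$ has density $\prod_{j\in\Lambda}(1+\xi_j)$. If $|\Lambda|\sim P_a$, the density is therefore
$$\phi_a=\sum_I\frac{\mathbf E_{k\sim P_a}\binom{k}{|I|}}{\binom N{|I|}}\prod_{j\in I}\xi_j .$$
By Lemma 7, the terms with $|I|\le r$ do not depend on $a$. Orthogonality gives
$$\|\phi_a-\phi_0\|_2^2\le\sum_{t=r+1}^K\frac{\binom Kt^2}{\rho^t\binom Nt}\le\sum_{t>r}\frac1{t!}\Big(\frac{K^2}{\rho N}\Big)^t\le\sum_{t>r}\lambda^t\le\lambda^r .$$
Conditioning on $B$ shows that the laws of one noisy example under $p_d$ and $p_0$ are within total variation $\lambda^{r/2}$. The laws of the whole sample are thus within $\delta$.

*The regret.* Let $\hat Y$ be the learner's prediction when it is trained under $p_0$. Put $W=\hat Y\cap[n]$, and choose $(d,S)$ as in (10). Under $p_d$ we have $|\Lambda|=d(B)$ with probability at least $1-\delta$, so $S$ scores at least $U_\nu(d,S)-\delta$.

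Any fixed $S'\subseteq[s]$ has $\mathbf E|\Lambda\cap S'|\le K|S'|/N$. By (1), removing this overlap from the first argument of $G$ changes the expected score by at most $LK/N\le\delta$. Lowering the last argument from $|S'|$ to $|S'\cap[n]|$ cannot then decrease the score. Hence $S'$ scores at most $U_\nu(d,S'\cap[n])+2\delta$.

By indistinguishability, the learner trained under $p_d$ scores at most $\mathbf E\,U_\nu(d,W)+3\delta$. Its expected regret is at least $V(G)-8\delta$. ∎

**Remark.** For fixed $\rho$ and any polynomial sample size, a constant $r$ suffices once $s$ is large. The lower bound therefore persists even if every instance has only a bounded number of active tags.

*Proof of Theorem 3(a).* Taking $r=\lfloor(\rho s/(e^2C))^{1/3}\rfloor$ in Theorem 8 covers all $m\le e^r$. Hence $\liminf\mathcal R_G(m)\ge V(G)-\epsilon$.

For the upper bound, take $r$ as in Theorem 6. Let $f_I(x)$ be the average of $\tilde y_I$ over the $m_x$ examples at $x$, or $0$ if there are none. This function minimizes the empirical $\psi$-risk. It has at most $(2s)^r$ coordinates, and the targets are bounded by $\gamma^{-r}$. Hoeffding's inequality and a union bound give
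$$\mathbf E\big[\|\mathbf f(x)-\boldsymbol\mu(x)\|_\infty\mid m_x\big]\le C'\sqrt{\ln(2s)/(m_x+1)},$$
where $C'$ depends only on $r$ and $\gamma$. We have $\mathbf E[1/(m_x+1)]\le1/(m\mathbf P(x))$ and $\sum_x\sqrt{\mathbf P(x)}\le\sqrt{|\mathcal X|}$, so
$$\mathbf E\,\mathrm{err}[\mathbf f]\le C'\sqrt{|\mathcal X|\ln(2s)/m}\to0 .$$
Theorem 6 gives $\limsup\mathcal R_G(m)\le V(G)+\epsilon$. Since $\epsilon$ is arbitrary, the claim follows. ∎

## 7. Value of the Padding Game

This section proves parts (b) and (c) of Theorem 3.

**Proposition 9.** *Every overlap measure has $V(G)\ge1/4$.*

*Proof.* Let $\nu$ be uniform on two disjoint sets of sizes $1$ and $n$. By (2), any $W$ scores at most $L/\sqrt n$ against one of them: the first if $|W|\ge\sqrt n$, and the second otherwise. So any random $W$ has expected score at most $1/2+L/\sqrt n$ against one of the two sets.

The adversary takes that set as $S$, leaves it unpadded, and lets the padding of the other tend to infinity. In the limit, the regret is at least $\frac12\big(\frac12-L/\sqrt n\big)$. Let $n\to\infty$. ∎

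Since $a-a^2\le1/4$, Propositions 5 and 9 give $V(F_1)=V(J)=1/4$.

**The dual game.** For $\beta\ne1$ the measure is not symmetric, and we use a different argument. The learner has finitely many pure strategies and the payoffs are bounded. By the minimax theorem, $\mathrm{val}_G(\nu)$ is the supremum of $a-c$ over finitely supported priors on pairs $\theta=(d_\theta,S_\theta)$, where
$$a=\mathbf E_\theta U_\nu(d_\theta,S_\theta),\qquad c=\max_W\mathbf E_\theta U_\nu(d_\theta,W).$$
We bound $c$ from below by using the competitor of one pair against the padding of another.

**Lemma 10.** *Fix a core $B$, paddings $d,d'\ge0$ and predictions $S,S'$. Let $f,f',g,g'$ be the $F_\beta$-scores of the combinations $(d,S)$, $(d',S')$, $(d,S')$, $(d',S)$, respectively.*

*(i) If $|S'|\ge|S|$, then $g\ge ff'$.*

*(ii) If $\beta\ge1/5$, then $g+g'\ge2ff'$.*

*Proof.* We may assume $ff'>0$. If $B=\emptyset$, all four scores then equal $1$. Otherwise, put
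$$i=|B\cap S|>0,\qquad l=|S|,\qquad\kappa=b(|B|+d),$$
and define $i',l',\kappa'$ likewise. Then $f=(1+b)i/(\kappa+l)$ and $g=(1+b)i'/(\kappa+l')$, and symmetrically for $f'$ and $g'$.

(i) Since $\kappa,\kappa'\ge b|B|$ and $l'\ge l$,
$$\frac g{f'}=\frac{\kappa'+l'}{\kappa+l'}\ge\frac{b|B|+l'}{\kappa+l'}\ge\frac{b|B|+l}{\kappa+l}\ge f .$$

(ii) By symmetry, assume $\kappa\ge\kappa'$. Define
$$\alpha=\frac{\kappa'+l'}{(1+b)i},\qquad w=\frac{\kappa'+l'}{\kappa'+l},\qquad p=\frac{\kappa-\kappa'}{\kappa'+l}\ge0 .$$
We have $w\le\alpha$, because $(1+b)i\le\kappa'+l$. Substitution gives
$$\frac{g+g'}{ff'}=\frac{\alpha(1+p)}{w+p}+\frac{1+p}{f'}\ge\frac{\alpha(1+p)}{\alpha+p}+\frac{1+p}{f'}. \tag{11}$$

If $\alpha\ge1/2$, use $f'\le1$. The right side of (11) is then at least
$$2+p-\frac{p(1-\alpha)}{\alpha+p}\ge2 .$$

Now suppose $\alpha<1/2$. From $i'+bi\le l'+\kappa'$ we get
$$0<\alpha f'\le\alpha_0:=\alpha-b(1-\alpha).$$
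Put $\tau=\sqrt{(1-\alpha)/\alpha_0}>1$, so that $\alpha=(1+b\tau^2)/(1+(1+b)\tau^2)$. By Cauchy–Schwarz, the right side of (11) is at least
$$\alpha\big((\alpha+p)+(1-\alpha)\big)\Big(\frac1{\alpha+p}+\frac1{\alpha_0}\Big)\ge\alpha(1+\tau)^2 .$$
This is at least $2$ exactly when
$$b\,\tau^2\big((1+\tau)^2-2\big)\ge(\tau-1)^2 .$$
With $\sigma=\tau-1>0$, we have $\tau^2\ge4\sigma$ and $(1+\tau)^2-2=\sigma^2+4\sigma+2\ge(4+2\sqrt2)\sigma$. The condition therefore holds whenever $b(16+8\sqrt2)\ge1$, and in particular for $b\ge1/25$. ∎

*Proof of Theorem 3(b).* It remains to show $V(F_\beta)\le1/4$ for $\beta\ge1/5$. Fix a prior, and let $f_\theta(B)$ be the score of $S_\theta$ on the core $B$ padded by $d_\theta$. Play $W=S_{\theta'}$, where $\theta'$ is an independent draw from the prior. By symmetry, Lemma 10(ii) and Jensen's inequality,
$$c\ge\mathbf E_B\,\mathbf E_{\theta,\theta'}\,f_\theta(B)f_{\theta'}(B)=\mathbf E_B\big(\mathbf E_\theta f_\theta(B)\big)^2\ge a^2 .$$
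Thus $a-c\le1/4$. ∎

*Proof of Theorem 3(c).* *The upper bound.* Represent the prior by a uniform $t\in[0,1]$, ordered so that $|S_t|$ is nondecreasing. Let $\Phi_t(B)=\int_0^tf_u(B)\,du\le t$. Playing $S_t$ and applying Lemma 10(i) gives $\mathbf E_B[\Phi_tf_t]\le c$. Therefore
$$a^2\le\mathbf E_B\Phi_1^2=2\int_0^1\mathbf E_B[\Phi_tf_t]\,dt\le2\int_0^1\min(t,c)\,dt=1-(1-c)^2 .$$
It follows that $a+(1-c)\le\sqrt2$, that is, $a-c\le\sqrt2-1$.

*The limit as $\beta\to0$.* Put $c_0=1-1/\sqrt2$. Define $\varphi(t)=t$ for $t\le c_0$, and $\varphi(t)=\sqrt{2c_0t-c_0^2}$ for $t\ge c_0$. Then $0\le\varphi'\le1$, $\varphi\varphi'\le c_0$ and $\varphi(1)=1/\sqrt2$.

Fix integers $n,N\ge2$. For $t\in[n]$, let $a_t=n\big(\varphi(\tfrac tn)-\varphi(\tfrac{t-1}n)\big)\in[0,1]$. These numbers satisfy
$$\frac1n\sum_ta_t=\frac1{\sqrt2},\qquad a_u\cdot\frac1n\sum_{t<u}a_t\le n\int_{(u-1)/n}^{u/n}\varphi\varphi'\le c_0. \tag{12}$$

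Take disjoint blocks $\Gamma_1,\dots,\Gamma_n$ with $|\Gamma_t|=N^{2t}$. The core $B$ is a union of blocks, and contains $\Gamma_t$ independently with probability $a_t$. Suppose $b\le1/(nN^{2n})$, so that $b|B|\le1$ always.

The adversary draws $t$ uniformly from $[n]$ and sets $S_t=\Gamma_t$. It chooses the padding so that $\kappa=b(|B|+d_t(B))$ lies in $[N^{2t-1},N^{2t-1}+1]$ if $\Gamma_t\subseteq B$, and is at least $N^{2n+1}$ otherwise. Then $a\ge(1-2/N)/\sqrt2$.

The empty prediction earns $0$. For any other $W$, put $w_u=|W\cap\Gamma_u|/|W|$. If $\Gamma_t\subseteq B$, the blocks before $\Gamma_t$ have total size at most $\kappa n/N$. If $\Gamma_t\not\subseteq B$, the same is true of all the blocks together. Hence
$$U_\nu(d_t,W)\le(1+b)\Big(a_tw_t+a_t\sum_{u>t}a_uw_u+\frac nN\Big).$$
Averaging over $t$ and using (12) gives $c\le(1+b)(c_0+1/n+n/N)$. Letting $b\to0$, then $N\to\infty$, then $n\to\infty$, we obtain
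$$\liminf_{\beta\to0}V(F_\beta)\ge1/\sqrt2-c_0=\sqrt2-1 .$$
Together with the upper bound and Proposition 9, this proves part (c). ∎

## 8. Relationship with Population Recovery

We finish by checking that the range of sample sizes in Theorem 3(a) has the right order at both ends. Fix a finite $\mathcal X$, and let all flip rates equal a constant $\rho\in(0,1/2)$.

**Very small samples.** Let $Y=\{j\}$ for a fixed unknown tag $j$, chosen uniformly. Relative to the case $Y=\emptyset$, the likelihood ratio of the sample is at most $\rho^{-m}$. By (2), the score of any fixed prediction, averaged over $j$, is at most $L/s$. Thus $\mathcal R_G(m)\ge1-L\rho^{-m}/s$, which tends to $1$ when $m=o(\ln s)$.

**Very large samples.** For fixed $\delta$, the probability of the all-zero string can be estimated to root-mean-square error $\delta$ from $\exp(O(s^{1/3}))$ noisy samples (Polyanskiy et al., 2017, Theorem 3). This suffices for $F_\beta$. At a fixed instance, any $S$ of size $l\ge1$ satisfies
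$$\mathbf E\,F_\beta(Y,S)=\frac{1+b}{b+l}\sum_{j\in S}T_{jl},\qquad T_{jl}=\mathbf E\,\frac{(b+l)\,y_j}{b+l+b\,|Y\setminus\{j\}|}.$$
Draw $t\sim\mathrm{Beta}(1+l/b,\,1)$, and let $I$ contain each tag other than $j$ independently with probability $1-t$. Since $\mathbf E\,t^k=(b+l)/(b+l+bk)$,
$$T_{jl}=\mathbf E_I\big[\mathbf P(Y\cap I=\emptyset)-\mathbf P(Y\cap(I\cup\{j\})=\emptyset)\big].$$
Each probability here is a population recovery problem on a subset of the tags. Averaging the estimators over $I$ gives root-mean-square error at most $2\delta$.

Taking medians of $O(\ln(s/\delta))$ repetitions then estimates all the $T_{jl}$ and $\mathbf P(Y=\emptyset)$ to within $O(\delta)$, with probability at least $1-\delta$. The plug-in prediction has expected regret $O((1+b)\delta)$. Applying this at each instance of probability at least $\delta/|\mathcal X|$ shows that $\mathcal R_{F_\beta}(m)\to0$ when $\ln m=\omega(s^{1/3})$.

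## 9. Conclusion

At polynomial sample sizes, the worst-case cost of independent label noise is the cost of not knowing how a learnable core has been padded. For $F_{0.5}$, $F_1$, $F_2$ and the Jaccard index, this cost is exactly $1/4$. A convex surrogate attains it to any fixed precision, and no learner improves on it by a constant with $\exp(o(s^{1/3}))$ examples.

Our constants do not depend on $s$, but they are large: the surrogate uses moments of order $O(\epsilon^{-12})$, and the transfer constant is exponential in that order. We do not claim that the algorithm is practical in this form. We also leave open a closed form for $V(F_\beta)$ when $\beta<1/5$, and the behavior of the regret when $\ln m$ is of order exactly $s^{1/3}$.

## Supplementary Material: Implementation of 'decode'

Fix $\delta$, and assume that $G$ takes rational values computable in polynomial time. Algorithm 1 evaluates $O(s)$ events, each from at most $2^r$ coordinates of $\mathbf u$. This gives the running time claimed for $\mathrm{sample}$.

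For $\mathrm{decode}$, it suffices to guard against the padding rules that occur in Theorem 4. For a vector $\mathbf n=(n_v)_v$ with entries in $\{0,\dots,s\}$, let $d_{\mathbf n}$ pad a core drawn from component $v$ to size $\max(|B|,n_v)$. The rule in Theorem 4 is a mixture of these rules, of which there are at most $(s+1)^M$. Restricting the adversary to them cannot increase the value of the game. A minimax strategy for the restricted game therefore gives the bound in Theorem 6.

Say that two tags have the same *type* if their vectors $(\hat q_{vj})_v$ agree. There are at most $(T+1)^M$ types, a number that does not depend on $s$. The payoff $U_\nu(d_{\mathbf n},S)$ depends on $S$ only through the number of tags of each type that it contains. Both players thus have polynomially many distinct pure strategies.

Given $v$, the counts $|B\cap S|$ and $|B\setminus S|$ are independent sums of independent Bernoulli variables. Their laws, and hence each payoff, can be computed by dynamic programming. A linear program of polynomial size then yields the required strategy.
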